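# How much can coupled sampling reduce variance in high dimension? Sharp rates from transported digital nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled sampling estimates an expectation from $N$ dependent draws, each of which has the target distribution. It is a common way to reduce variance in random feature methods, evolution strategies and variational inference. For Lipschitz integrands, the best attainable variance is known when the dimension $d$ is fixed and $N\to\infty$. That theory predicts a gain only when $N$ is exponential in $d$, and it does not say what is possible at smaller sample sizes. We determine the minimax variance for the standard Gaussian distribution up to absolute constants, for all $N\ge2$ and $d\ge3$. It equals $1/(N\kappa)$, where $\kappa$ has order $\max\{1,\log_2N/\log_2(2d/\log_2N)\}$ for $N\le2^d$ and order $dN^{2/d}$ for $N>2^d$. The upper bound is attained by an unbiased, equally weighted average over random digital nets moved by optimal transport maps. The lower bound holds for every adaptive randomized algorithm. The same rate holds for well-conditioned log-concave targets. For a Gaussian measure with covariance eigenvalues $i^{-a}$, the rate is $N^{-1}(\log N)^{-a-1}$, which closes a gap in infinite-dimensional quadrature in the Hilbert space case. In contrast, independent stratified sampling and linear statistics of determinantal projection processes gain asymptotically nothing until $N$ is exponential in $d$.

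## 1 Introduction

In a coupled sampling problem, one is given a distribution $\mu$ on $\mathbb R^d$ and a budget $N$. The task is to choose a joint law for $X_1,\ldots,X_N$, each with marginal $\mu$, so that $N^{-1}\sum_if(X_i)$ has small variance for an unknown integrand $f$. Such an average is unbiased and can replace independent sampling without changing the surrounding algorithm. Couplings are therefore used in kernel approximation (Yu et al., 2016), policy optimization (Choromanski et al., 2018), variational inference (Buchholz et al., 2018) and parallel Langevin sampling (Farell, 2026). Rowland et al. (2018) formulated the choice of the best coupling as an optimization problem. In its minimax form, the problem asks how small the worst-case variance over a class of integrands can be.

Many existing couplings exploit a particular form of the integrand. Antithetic and orthogonal directions are optimal in certain cases involving a pair of points or a small block of points (Rowland et al., 2018). Optimal couplings of pairs are also known for some random features (Reid et al., 2025). These results apply in high dimension, but they do not determine how the gain can grow with $N$ over a nonparametric class.

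Methods for general Lipschitz integrands fall into two groups. The first uses partitions of the space. It includes stratified sampling (Haber, 1966), control variates built from quantizers (Creutzig et al., 2009) and nearest-neighbor control variates (Leluc et al., 2025). The second uses repulsive point processes, chiefly determinantal ones (Bardenet and Hardy, 2020; Bardenet et al., 2021; Tran et al., 2026; Gupta et al., 2026). In fixed dimension, the benchmark for both groups is the optimal mean squared error $N^{-1-2/d}$ of Bakhvalov (1959).

This benchmark has constants that depend on $d$, and $N^{-2/d}\ge1/4$ whenever $N\le2^d$. Hence it does not tell us whether a substantial gain is possible for $N\le 2^d$, which is the range of most learning applications. A related gap appears in infinite dimension. For a Gaussian measure on a Hilbert space with covariance eigenvalues $i^{-a}$, $a>1$, the results of Creutzig et al. (2009) give an upper bound $N^{-1}(\log N)^{1-a}$ on the mean squared error from $N$ evaluations. Their lower bound, valid along a subsequence, is $N^{-1}(\log N)^{-1-a}$.

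We resolve both questions. For Gaussian targets, we find the minimax variance over Lipschitz integrands up to absolute constants, simultaneously in $N$ and $d\ge3$. Our coupling generates random digital nets in the unit cube and carries them to the target by optimal transport maps. We show that weights, bias and adaptive queries improve on it by at most a constant factor. For power-law covariances, we show that the smaller of the two rates above is the true one. We also show that the repulsive designs just mentioned are far from optimal in high dimension.

The closest earlier bounds with explicit dependence on $d$ concern approximation. Kühn et al. (2016) found the same three regimes for approximation numbers of periodic Sobolev spaces. Krieg (2019) converted such numbers into upper bounds for weighted randomized quadrature, and Adcock et al. (2024) studied Hermite approximation of Lipschitz maps. If signed weights are allowed, Hermite control variates give another route to our upper bound for $N\le2^d$. To our knowledge, the matching lower bound, its attainment by a coupling, and the sharp dimension factor for Gaussian targets with $N>2^d$ are new.

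## 2 Preliminaries

Throughout, $\gamma_d$ is the standard Gaussian distribution on $\mathbb R^d$, and $\varphi$ and $\Phi$ are the density and distribution function of $\gamma_1$. We write $\mu(f)=\int f\,d\mu$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter.

### 2.1 Minimax variance and digital nets

Let $\mu$ have a finite second moment on a Euclidean or separable Hilbert space. Let $\mathcal F$ be the class of real 1-Lipschitz functions on that space.

**Definition 1.** The *minimax variance* and the *minimax risk* are
$$
V_N(\mu)=\inf_{X_1,\ldots,X_N}\ \sup_{f\in\mathcal F}\operatorname{Var}\Big\{\frac1N\sum_{i=1}^Nf(X_i)\Big\},\qquad
R_N(\mu)=\inf_{\widehat I}\ \sup_{f\in\mathcal F}E\{\widehat I(f)-\mu(f)\}^2 .
$$
The first infimum is over all joint laws with every marginal equal to $\mu$. The second is over all measurable randomized algorithms that evaluate $f$ at no more than $N$ adaptively chosen points.

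Clearly $R_N(\mu)\le V_N(\mu)$. Independent sampling gives $V_N(\gamma_d)\le1/N$ by the Gaussian Poincaré inequality.

Our designs are digital nets in base two (Dick and Pillichshammer, 2010). Identify $u\in[0,1]^d$ with its array of binary digits, and let $\oplus$ denote digitwise addition modulo two. We allow $d=\infty$. A *frequency* $\xi=(\xi_i)_i$ is a binary array of the same shape with finitely many ones. The Walsh functions $u\mapsto(-1)^{\xi\cdot u}$ form an orthonormal basis of $L^2([0,1]^d)$. Let $\ell(\xi_i)$ be the position of the last one in $\xi_i$, with $\ell(0)=0$. Given scales $\sigma_i>0$, define
$$
w(\xi)=\sum_i\ell(\xi_i)/\sigma_i^2 .
$$

**Algorithm 1.** *A random net of size $M=2^m$, with scales $(\sigma_i)$ and parameter $t>0$.*

> *Step 1.* Let $\mathcal B=\{\xi\ne0:w(\xi)\le m/(4t)\}$.
>
> *Step 2.* Draw $g_1,\ldots,g_m$ independently and uniformly from $[0,1]^d$. Repeat until every $\xi\in\mathcal B$ has $\xi\cdot g_r$ odd for some $r$.
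>
> *Step 3.* Draw an independent uniform point $u$. Return $u_\omega=u\oplus\omega_1g_1\oplus\cdots\oplus\omega_mg_m$ for $\omega\in\{0,1\}^m$.

Step 2 is a Gilbert–Varshamov construction; see Bierbrauer et al. (2002) for its use with nets. Kritzer et al. (2019) sample at random among good generators in a similar way for lattice rules.

### 2.2 Optimal transport maps

If $T$ is $L$-Lipschitz and $f\in\mathcal F$, then $f\circ T$ is $L$-Lipschitz. The push-forward $T_\#\mu$ therefore satisfies
$$
V_N(T_\#\mu)\le L^2V_N(\mu),\qquad R_N(T_\#\mu)\le L^2R_N(\mu). \tag{1}
$$
Optimal transport supplies maps for which $L$ does not depend on the dimension. If $\mu$ has density $e^{-U}$ with $\nabla^2U\succeq\alpha I$, then the quadratic-cost optimal map from $\gamma_d$ to $\mu$ is $\alpha^{-1/2}$-Lipschitz (Caffarelli, 2000). Zhang et al. (2022) combine an optimal transport map with a space-filling design for subsampling in fixed dimension.

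For a product measure $\nu=\bigotimes_i\nu_i$, the optimal map from the unit cube applies the quantile function $q_i$ of $\nu_i$ in coordinate $i$. We call the image of the output of Algorithm 1 under this map a *net transported to $\nu$*.

**Lemma 1.** *Let $\nu=\bigotimes_i\nu_i$ have a finite second moment, and suppose that $q_i\circ\Phi$ is $\sigma_i$-Lipschitz for every $i$. Let the integer $m\ge1$ and the number $t>0$ satisfy*
$$
\sup_ie^{-t/\sigma_i^2}\le\frac14,\qquad\sum_{i:\ \sigma_i^2\ge4t/m}e^{-t/\sigma_i^2}\le\frac m8. \tag{2}
$$
*Then each trial in Step 2 succeeds with probability at least $1/2$. Each point $X_\omega$ of the transported net has law $\nu$, and*
$$
\operatorname{Var}\sum_\omega f(X_\omega)\le
\begin{cases}
2M\operatorname{Var}_\nu(f),& f\in L^2(\nu),\\
CMt/m,& f\in\mathcal F.
\end{cases}
$$

All proofs are in the Supplemental Material.

## 3 Main algorithm

Let $\mu=T_\#\gamma_d$ and $N\ge2$, and put $n=\lceil\log_2N\rceil$. Unless $N$ is very large, we use independent copies of a net transported to $\gamma_d$. For very large $N$, we first divide the space into small cubes and transport nets to each cube. The mass of a cube need not correspond to a whole number of nets. We pass the remainder to successively larger cubes, as in the multiscale decompositions of Dereich et al. (2013) and Chevallier (2018).

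**Algorithm 2.** *Transported net sampling. Different nets and single draws are independent.*

> *Step 1.* If $N<512^d$, set $m=\lceil\min(n,d)/2\rceil$, $\sigma_i=1$ and $t=\ln(8d/m)$. Generate $\lfloor N/2^m\rfloor$ nets transported to $\gamma_d$. Add single draws from $\gamma_d$ until there are $N$ points, and go to Step 5.
>
> *Step 2.* Otherwise, let $h=2^{-J}$ be the smallest power of two with $h\ge512N^{-1/d}$. For $0\le j\le J$, let $\mathcal Q_j$ be the standard grid of cubes of side $2^jh$. Set $m=d$, $\sigma_i=2h$ and $t=4h^2\ln8$. For each $Q\in\mathcal Q_0$, generate $\lfloor N\gamma_d(Q)/2^d\rfloor$ nets transported to $\gamma_d(\cdot\mid Q)$. Let $\rho_0$ be $N\gamma_d$ minus the sum of the laws of the points generated.
>
> *Step 3.* For $j=1,\ldots,J$ and each $Q\in\mathcal Q_j$, make $\lfloor\rho_{j-1}(Q)\rfloor$ single draws from $\rho_{j-1}$ restricted to $Q$ and normalized. Subtract their laws from $\rho_{j-1}$ to obtain $\rho_j$.
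>
> *Step 4.* The total mass of $\rho_J$ is the number of points still missing. Draw these points from the normalization of $\rho_J$.
>
> *Step 5.* Permute the $N$ points uniformly at random and apply $T$ to each.

Before Step 5, the laws of the points sum to $N\gamma_d$. Each output point thus has law $\mu$. The algorithm does not use the integrand. Under (2), each net needs at most two trials on average, and a trial checks at most $M/2$ frequencies.

## 4 Theoretical results

For $N\ge2$ and $n=\lceil\log_2N\rceil$, define the gain
$$
\kappa(N,d)=
\begin{cases}
\max\Big\{1,\ \dfrac n{\log_2(2d/n)}\Big\},&N\le2^d,\\[2mm]
d\,N^{2/d},&N>2^d.
\end{cases}
$$
We use two conditions on the target.

- Condition (a). $\mu=T_\#\gamma_d$ for an $L$-Lipschitz map $T$.
- Condition (b). $\mu$ is a distribution on $\mathbb R^d$ with density at most $(b/L)^d$, where $b\ge1$.

**Theorem 1.** *Let $d\ge3$ and $N\ge2$. Under Condition (a), the output of Algorithm 2 satisfies*
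$$
\sup_{f\in\mathcal F}\operatorname{Var}\Big\{\frac1N\sum_{i=1}^Nf(X_i)\Big\}\le\frac{CL^2}{N\kappa(N,d)}. \tag{3}
$$
*For every $f\in L^2(\mu)$, the variance is also at most $2\operatorname{Var}_\mu(f)/N$. Under Conditions (a) and (b),*
$$
R_N(\mu)\ge\frac{c_bL^2}{N\kappa(N,d)}. \tag{4}
$$
*In particular, with absolute constants,*
$$
\frac c{N\kappa(N,d)}\le R_N(\gamma_d)\le V_N(\gamma_d)\le\frac C{N\kappa(N,d)}.
$$

Theorem 1 describes three regimes. For $N\le d$, independent sampling is optimal up to a constant. For $d\le N\le2^d$, a gain of order $g$ needs $\log N$ of order $g\log(2d/g)$, and this many points suffice. For instance, $N=d^s$ with fixed $s\ge1$ gives a gain of order $s$ as $d\to\infty$, and no algorithm does better. For $N>2^d$, the classical rate $N^{-1-2/d}$ holds with a prefactor of exact order $1/d$.

The lower bound uses two constructions. When $\log N$ is at least a constant multiple of $d$, we apply Bakhvalov's random-sign argument to bumps on a random partition into round cells. For smaller $N$, we hide a constant of size $N^{-1/2}$ in a random polynomial of degree of order $\kappa$, and truncate the polynomial where its gradient is large. The truncated function depends only on values and gradients of the polynomial. A projection argument, related to the Schur product inequality of Vybíral (2020) and its use by Hinrichs et al. (2021), shows that $N$ values and gradients cannot identify the constant.

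We next consider $\mu=\mathcal N(0,\operatorname{diag}(\lambda_i))$ in dimension $d\le\infty$, where $\lambda_1\ge\lambda_2\ge\cdots>0$ and $\sum_i\lambda_i<\infty$. We require that the leading eigenvalues decay at most polynomially.

- Condition (c). $n\le d$, and $\lambda_i\le(n/i)^a\lambda_n$ for all $i\le n$, where $a\ge0$.

**Theorem 2.** *Let $N\ge8$, suppose Condition (c) holds, and put*
$$
v=\sup_{n\le j\le d,\ j<\infty}\frac{\lambda_j}{\kappa(N,j)} .
$$
*Then $c\,v/N\le R_N(\mu)\le V_N(\mu)\le C_av/N$. In particular, if $\lambda_i\asymp i^{-a}$ with $a>0$ and $d\ge n$, then*
$$
R_N(\mu)\asymp V_N(\mu)\asymp\frac1{N(\log N)^{a+1}}, \tag{5}
$$
*with constants that do not depend on $N$ or $d$.*

For Hilbert norms, (5) improves the upper bound of Creutzig et al. (2009) by a factor $(\log N)^2$. It shows that their lower bound is sharp and holds for every $N\ge 8$.

Finally, we compare with repulsive designs. For random points $X_1,\ldots,X_N$, let $\rho=\sum_i\operatorname{Law}(X_i)$ and $\rho^{(2)}=\sum_{i\ne j}\operatorname{Law}(X_i,X_j)$. Call the design *repulsive* if $\rho^{(2)}\le\rho\otimes\rho$. This covers independent draws from arbitrary strata. It also covers determinantal processes whose kernel is an orthogonal projection of rank $N$.

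**Theorem 3.** *Let $d\ge 3$, and consider a repulsive design with $\gamma_d\ll\rho$. Put $W=d\gamma_d/d\rho$ and suppose $\int W(x)^2|x|^2\,d\rho<\infty$. Then some coordinate function $f(x)=x_j$ satisfies*
$$
\operatorname{Var}\sum_{i=1}^NW(X_i)f(X_i)\ge\frac1N\Big\{1-\sqrt{\frac{2\ln(Nd)}d}-\frac2d\Big\}.
$$

For example, let $N=2^{\lceil\sqrt d\rceil}$. The worst-case gain of such a design is at most $1+o(1)$, while Algorithm 2 gains a factor of order $\sqrt d/\log d$.

## 5 Examples

### 5.1 Log-concave targets and the cube

Suppose $\mu$ has density $e^{-U}$ with $\alpha I\preceq\nabla^2U\preceq\alpha'I$. Caffarelli's theorem gives Condition (a) with $L=\alpha^{-1/2}$. Expanding $U$ at its minimizer bounds the density by $(\alpha'/2\pi)^{d/2}$, so Condition (b) holds with $b=(\alpha'/\alpha)^{1/2}$. The minimax variance is therefore $1/\{\alpha N\kappa(N,d)\}$, up to factors depending only on the condition number. The uniform distribution on $[0,1]^d$ satisfies both conditions with $L=b=1$, by applying $\Phi$ in each coordinate.

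### 5.2 Parallel Langevin chains

The optimal map need not be computed, since any Lipschitz sampler can serve as $T$. With $U$ as above and $s\le1/\alpha'$, run
$$
x_{k+1}=x_k-s\nabla U(x_k)+\sqrt{2s}\,z_k
$$
for $K$ steps from a fixed point. Each drift step contracts distances by $1-s\alpha$. Hence $x_K$ is a Lipschitz function of $(z_0,\ldots,z_{K-1})$ with $L^2\le2s\sum_{k\ge0}(1-s\alpha)^{2k}\le2/\alpha$. Drive $N$ chains by Algorithm 2 in dimension $dK$. Each chain keeps its law, and the average of $f(x_K)$ has variance at most $C/\{\alpha N\kappa(N,dK)\}$ for $f\in\mathcal F$.

### 5.3 Brownian paths

Brownian motion in $L^2[0,1]$ has $\lambda_i\asymp i^{-2}$. By (5), the optimal root mean squared error for Lipschitz functionals from $N$ evaluations has order $N^{-1/2}(\log N)^{-3/2}$. A plain average over $N$ coupled Brownian paths attains it.

## 6 Discussion

We have determined how much any method can improve on independent sampling for Lipschitz integrands under a standard Gaussian target. The gain is bounded for polynomial sample sizes, reaches order $d$ at $N=2^d$, and then grows as $dN^{2/d}$. Equally weighted transported nets attain it throughout.

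The constants in our proofs are not optimized, and we make no claim about numerical performance. The restriction $d\ge3$ is needed in the upper bound to control the remainders in Steps 3 and 4. The results are worst-case over $\mathcal F$, so larger gains remain possible for structured integrands. Sharp rates for smoother classes, non-Euclidean norms and rapidly decaying spectra are left open.

---

# Supplemental Material

## A Standard facts

Fact 1 can be found in Boucheron et al. (2013), Fact 3 in Ball (1997), and Fact 4 in Kellogg (1928).

- **Fact 1.** If $Z$ is standard Gaussian and $f$ is 1-Lipschitz, then $\operatorname{Var}f(Z)\le E|\nabla f(Z)|^2\le1$ and $P\{f(Z)-Ef(Z)>s\}\le e^{-s^2/2}$ for $s\ge0$. Consequently, $E\{f(Z)-Ef(Z)\}^{2k}\le2^{k+1}k!\le(4k)^k$ for integers $k\ge1$.
- **Fact 2.** If $Z,Z'$ are jointly Gaussian standard normal variables with correlation $r\ge0$, then $\operatorname{Cov}\{g(Z),g(Z')\}\le r\operatorname{Var}g(Z)$. This follows by expanding $g$ in Hermite polynomials.
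- **Fact 3.** The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. For $0\le\varepsilon<1$, the cap $\{u\in S^{d-1}:u_1\ge\varepsilon\}$ has normalized area at most $e^{-d\varepsilon^2/2}$.
- **Fact 4.** A homogeneous polynomial of degree $q$ that is bounded in absolute value by $H$ on the unit sphere is $qH$-Lipschitz on the unit ball.

## B Essential lemmas

Let $E_j$ denote conditional expectation on $[0,1]$ given the first $j$ binary digits.

**Lemma S1.** *There is an absolute constant $C_1$ such that, for every Lipschitz $g:\mathbb R\to\mathbb R$ and $F=g\circ\Phi^{-1}$,*
$$
\sum_{j\ge0}\|F-E_jF\|_2^2\le C_1\int g'^2\,d\gamma_1 .
$$

*Proof.* We may assume $\gamma_1(g)=0$. The left side is $\sum_I\int_I(F-F_I)^2$, where $I$ runs over the dyadic intervals and $F_I$ is the mean on $I$. Call $I$ *outer* if it has $0$ or $1$ as an endpoint, and *inner* otherwise. For $u=\Phi(x)$, put $\bar u=\min(u,1-u)=\Phi(-|x|)$. Then
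$$
\varphi(|x|+1)\le\bar u\le\sqrt{\pi/2}\,\varphi(x).
$$

Almost every $u$ lies in at most $1+\log_2(1/\bar u)\le C(1+x^2)$ outer intervals. Since $\int_I(F-F_I)^2\le\int_IF^2$, these intervals contribute at most $C\int(1+x^2)g^2\,d\gamma_1$. Integration by parts gives
$$
\int x^2g^2\,d\gamma_1=\int(g^2+2xgg')\,d\gamma_1\le\int\big(g^2+\tfrac12x^2g^2+2g'^2\big)\,d\gamma_1 .
$$
With the Poincaré inequality, this yields $\int(1+x^2)g^2\,d\gamma_1\le7\int g'^2\,d\gamma_1$.

On an inner interval we use $\int_I(F-F_I)^2\le|I|^2\int_IF'^2$. An inner interval containing $u$ has length at most $\bar u$, so the squared lengths of these intervals sum to at most $4\bar u^2/3$. Since $F'(u)=g'(x)/\varphi(x)$, the inner intervals contribute at most $(2\pi/3)\int g'^2\,d\gamma_1$. ∎

The next proof uses a one-dimensional isoperimetric bound of the type in Kannan et al. (2006).

**Lemma S2.** *Let $q$ be the quantile function of $\mathcal N(0,\lambda)$ conditioned on an interval of length $h$. Then $q\circ\Phi$ is $2h$-Lipschitz.*

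*Proof.* Let $p$ be the conditional density and put $\iota=p\circ q=1/q'$. Since $\iota'=-q/\lambda$ is decreasing, $\iota$ is concave. It is also positive, so $\iota(s)/s$ is nonincreasing. Hence
$$
h=\int_0^1\frac{ds}{\iota(s)}\ge\int_u^1\frac{u\,ds}{s\,\iota(u)}=\frac{u\ln(1/u)}{\iota(u)}.
$$
Let $z\le0$ and $u=\Phi(z)\le1/2$. For standard normal $Z$, we have $\varphi(z)/u=E(-Z\mid Z\le z)$. Jensen's inequality gives $\exp\{s\varphi(z)/u\}\le e^{s^2/2}/u$ for every $s>0$. Optimizing over $s$ yields $\varphi(z)\le u\sqrt{2\ln(1/u)}$. Therefore
$$
(q\circ\Phi)'(z)=\varphi(z)/\iota(u)\le h\sqrt{2/\ln2}\le2h.
$$
The case $z>0$ follows by reflection. ∎

**Lemma S3.** *For $0<s\le1$, $\ \sum_{k\in\mathbb Z}\gamma_1([ks,(k+1)s])^{1/4}\le8s^{-3/4}$.*

*Proof.* The sum is at most $2s^{1/4}\sum_{k\ge0}e^{-k^2s^2/8}\le2s^{1/4}(1+\sqrt{2\pi}/s)\le8s^{-3/4}$. ∎

For the last two lemmas, let $1\le k\le d$. Let $\mathbf A\in(\mathbb R^d)^{\otimes2k}$ have independent standard normal entries, and put
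$$
G(x)=\langle\mathbf A,x^{\otimes2k}\rangle .
$$
On the unit sphere, $G$ is a centered Gaussian field with covariance $\langle u,u'\rangle^{2k}$. Write $\nabla_SG$ for its spherical gradient.

Along a great circle, the covariance at angular distance $\theta$ is $\cos^{2k}\theta$. The first and second derivatives of $G$ along that circle thus have variances $2k$ and $12k^2-4k$. In particular, $\nabla_SG(u)$ is isotropic on the tangent space. With
$$
D(u)=|\nabla_SG(u)|/\sqrt{2kd},
$$
the variable $d\,D(u)^2$ is $\chi^2_{d-1}$, and Fact 1 gives
$$
P\{D(u)>2\}\le e^{-d/2}. \tag{6}
$$

**Lemma S4.** *With probability at least $0.99$, the function $D$ is $C\sqrt{kd}$-Lipschitz for the geodesic distance on $S^{d-1}$.*

*Proof.* Let $H$ be the maximum over the sphere of the operator norm of the spherical Hessian of $G$. Then $D$ is $H/\sqrt{2kd}$-Lipschitz. By Markov's inequality, it suffices to show that $EH\le Ckd$.

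Put $y_x=|x|^2y-\langle x,y\rangle x$ and, with the Euclidean Hessian $\nabla^2G$,
$$
\Psi(x,y)=|x|^2\,\nabla^2G(x)[y_x,y_x]-2kG(x)|y_x|^2 .
$$
This polynomial is homogeneous of degree $2k+4$ in $x$ and of degree two in $y$. For unit vectors $x$ and $y$, it is the spherical Hessian at $x$ evaluated on the tangential part of $y$. So it is centered Gaussian with variance at most $12k^2$, and $H=\max_{|x|=|y|=1}|\Psi(x,y)|$.

Take a $1/(4k+12)$-net of the sphere with at most $(12k+36)^d$ points. By Fact 4, moving $x$ and $y$ to nearest net points changes $\Psi$ by at most $H/2$. Thus $H$ is at most twice the maximum of $|\Psi|$ over pairs of net points. The Gaussian maximal inequality gives $EH\le Ck\sqrt{d\ln(12k+36)}\le Ckd$, since $k\le d$. ∎

**Lemma S5.** *Let $Y\sim\mathcal N(0,\eta^2)$ be independent of $G$. Suppose an algorithm adaptively chooses $u_1,\ldots,u_N\in S^{d-1}$ and observes $Y+G(u_i)$ and $\nabla_SG(u_i)$. Given its observations and its internal randomness, $Y$ is Gaussian with variance at least $\eta^2/(1+N\eta^2)$.*

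*Proof.* Fix the internal randomness. The vector $(Y/\eta,\mathbf A)$ is standard Gaussian. Each observation is a linear function of this vector, chosen on the basis of earlier observations. By induction over the queries, the conditional law is Gaussian, and its covariance is the orthogonal projector onto the common kernel $\mathcal K$ of the observed linear functions.

Let $\Pi$ be the orthogonal projector in $(\mathbb R^d)^{\otimes k}$ onto the span of $u_1^{\otimes k},\ldots,u_N^{\otimes k}$. Regard $\Pi$ as a tensor of order $2k$. Its squared Euclidean norm equals its rank, which is at most $N$. At the parameter value $\zeta=(1,-\eta\Pi)$, the function $Y+G(u)$ becomes
$$
\eta\big(1-|\Pi u^{\otimes k}|^2\big).
$$
This function is nonnegative on the sphere and vanishes at every $u_i$. Its spherical gradient therefore vanishes at every $u_i$ too, so $\zeta\in\mathcal K$.

The conditional variance of $Y/\eta$ is the squared length of the projection of $(1,0)$ onto $\mathcal K$. This is at least $\langle(1,0),\zeta\rangle^2/|\zeta|^2\ge1/(1+N\eta^2)$. ∎

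## C Proof of Lemma 1

Put $K=m/(4t)$ and $z_i=e^{-t/\sigma_i^2}$. A frequency in $\mathcal B$ is supported on $\mathcal I=\{i:\sigma_i^2\ge1/K\}$. In a single coordinate, exactly $2^{j-1}$ sequences have level $j\ge1$. By (2),
$$
|\mathcal B|+1\le e^{tK}\prod_{i\in\mathcal I}\Big(1+\sum_{j\ge1}2^{j-1}z_i^j\Big)\le\exp\Big(\frac m4+2\sum_{i\in\mathcal I}z_i\Big)\le e^{m/2}.
$$
Since $e^{m/2}-1\le2^{m-1}$ for every integer $m\ge1$, we have $|\mathcal B|\le M/2$.

Write $\xi\perp g$ if $\xi\cdot g_r$ is even for all $r$. In one trial, this has probability $1/M$ for each $\xi\ne0$. By a union bound, a trial succeeds with probability at least $1/2$. For the accepted generators, it follows that
$$
P(\xi\perp g)=0\quad(\xi\in\mathcal B),\qquad P(\xi\perp g)\le2/M\quad(\xi\ne0). \tag{7}
$$

Each $u_\omega$ is uniform because $u$ is, so $X_\omega\sim\nu$. Let $F(u)=f(q_1(u_1),q_2(u_2),\ldots)$, with Walsh coefficients $\widehat F(\xi)$. For fixed generators, as functions of $u$ in $L^2$,
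$$
\frac1M\sum_\omega F(u_\omega)=\sum_{\xi\perp g}\widehat F(\xi)(-1)^{\xi\cdot u}.
$$
The conditional mean is $\widehat F(0)$ for every choice of generators. Hence
$$
\operatorname{Var}\sum_\omega f(X_\omega)=M^2\sum_{\xi\ne0}\widehat F(\xi)^2P(\xi\perp g)\le2M\sum_{w(\xi)>K}\widehat F(\xi)^2, \tag{8}
$$
by (7). This proves the first variance bound.

Now let $f\in\mathcal F$ and $d<\infty$. The function $\tilde f(z)=F(\Phi(z_1),\ldots,\Phi(z_d))$ satisfies $|\tilde f(z)-\tilde f(z')|^2\le\sum_i\sigma_i^2(z_i-z_i')^2$. Therefore $\sum_i\sigma_i^{-2}(\partial_i\tilde f)^2\le1$ almost everywhere.

The operator $E_j^{(i)}$, which applies $E_j$ in coordinate $i$, retains exactly the frequencies with $\ell(\xi_i)\le j$. Lemma S1 and Fubini's theorem give
$$
\sum_\xi\ell(\xi_i)\widehat F(\xi)^2=\sum_{j\ge0}\|F-E_j^{(i)}F\|_2^2\le C_1\int(\partial_i\tilde f)^2\,d\gamma_d .
$$
Dividing by $\sigma_i^2$ and summing over $i$, we obtain
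$$
\sum_\xi w(\xi)\widehat F(\xi)^2\le C_1. \tag{9}
$$
If $d=\infty$, integrate out all but the first $d'$ coordinates of $f$. The result is still 1-Lipschitz, so (9) holds for the frequencies supported on these coordinates. Letting $d'\to\infty$ gives (9) in full.

By (9), the right side of (8) is at most $2C_1M/K=8C_1Mt/m$. ∎

## D Proof of Theorem 1

### D.1 Upper bound

By composing the integrand with $T$, it suffices to treat $\mu=\gamma_d$. Let $S=\sum_if(X_i)$. The parameters in Steps 1 and 2 satisfy (2), because $e^{-t/\sigma_i^2}=m/(8d)$ and $m\le d$ in both cases. In Step 2, the Lipschitz hypothesis of Lemma 1 holds by Lemma S2.

The sample consists of independent blocks, each a net or a single draw. By Lemma 1, a block of $M'$ points with common law $\nu$ contributes at most $2M'\int\{f-\gamma_d(f)\}^2d\nu$ to $\operatorname{Var}S$. The measures $M'\nu$ sum to $N\gamma_d$, so
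$$
\operatorname{Var}S\le2N\operatorname{Var}_{\gamma_d}(f). \tag{10}
$$
From now on let $f\in\mathcal F$. We show that $\operatorname{Var}S\le CN/\kappa(N,d)$.

*The case $N<512^d$.* There are fewer than $2^m\le2\sqrt N$ single draws. Lemma 1 and Fact 1 give
$$
\operatorname{Var}S\le CN\frac{\ln(8d/m)}m+2\sqrt N .
$$
If $N\le2^d$, then $m\ge n/2$ and $\sqrt N\le CN/n$. The right side is at most $CN\log_2(2d/n)/n$. Since (10) also gives $\operatorname{Var}S\le2N$, the claim follows. If $2^d<N<512^d$, the right side is at most $CN/d$, and $\kappa(N,d)\le512^2d$.

*The case $N\ge512^d$.* Here $h\le1$ and $M=2^d$. By construction, $0\le\rho_j\le N\gamma_d$, and $\rho_j(Q)\le M$ for $Q\in\mathcal Q_j$. Hence
$$
\rho_j(Q)\le\{N\gamma_d(Q)\}^{1/4}M^{3/4}\qquad(Q\in\mathcal Q_j). \tag{11}
$$
Apply Lemma S3 in each coordinate and use $h\ge512N^{-1/d}$. This gives
$$
\rho_j(\mathbb R^d)\le N\Big\{8\Big(\frac{2N^{-1/d}}{2^jh}\Big)^{3/4}\Big\}^d\le N8^{-d}2^{-3jd/4}=:B_j. \tag{12}
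$$

By Lemma 1, the nets in Step 2 contribute at most $CNh^2/d$ to $\operatorname{Var}S$.

At level $j$ of Step 3, at most $B_{j-1}$ points are drawn. Each is confined to a cube of squared diameter $d4^jh^2$. Since $3d/4\ge9/4$, Step 3 contributes at most
$$
\sum_{j\ge1}B_{j-1}\,d4^jh^2\le CNd8^{-d}h^2\le CNh^2/d .
$$

Step 4 contributes at most $\int\{f(x)-f(0)\}^2d\rho_J\le\int|x|^2d\rho_J$. The cubes in $\mathcal Q_J$ have side one. Over unit grid intervals $I$, the sum $\sum_I\gamma_1(I)^{1/4}\sup_{x\in I}x^2$ is an absolute constant. Use (11), with this sum in coordinate $i$ and Lemma S3 in the other coordinates. As in (12), we obtain $\int x_i^2\,d\rho_J\le CB_J$. Thus Step 4 contributes at most
$$
CdB_J=CNd8^{-d}h^{3d/4}\le CNh^2/d .
$$

Finally, $h<1024N^{-1/d}$, which proves (3).

### D.2 Lower bound for large sample sizes

After scaling and translating, we may assume that $L=1$ and that $\mu$ has mean zero. Put $\beta=b\sqrt{2\pi e}$. By Condition (b) and Fact 3, every ball of radius $r$ satisfies
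$$
\mu(B(z,r))\le(\beta r/\sqrt d)^d. \tag{13}
$$
Choose $r$ so that the right side equals $1/(48N)$. Put $\delta=r/(2d)$ and $\delta'=\delta/(48N)$.

We use a random family of cells contained in balls, in the spirit of Charikar et al. (1998). Let $\mathcal Z$ be a homogeneous Poisson process with one expected point per ball of radius $r$. For $z\in\mathcal Z$, define
$$
\phi_z(x)=\frac12\min\Big\{\frac rd,\ \Big(\min\{r,\operatorname{dist}(x,\mathcal Z\setminus\{z\})\}-|x-z|\Big)_+\Big\}.
$$
Each $\phi_z$ is 1-Lipschitz. It is positive at $x$ only if $z$ is the unique nearest point of $\mathcal Z$ and $|x-z|<r$. The sets $\{\phi_z>0\}$ are therefore disjoint, and (13) gives $\mu(\phi_z)\le\delta'$.

Fix $x$. With probability $e^{-1}(1-1/d)^d>1/10$, the ball $B(x,r)$ contains exactly one point of $\mathcal Z$, and this point is within $(1-1/d)r$ of $x$. On that event, $\sum_z\phi_z(x)=\delta$. We can thus fix a realization of $\mathcal Z$ with
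$$
\sum_z\mu(\phi_z)\ge\delta/10>4N\delta' .
$$
Greedily form $2N$ disjoint finite groups of bumps whose sums $f_1,\ldots,f_{2N}$ satisfy $\delta'\le\mu(f_j)\le2\delta'$.

Let $f=\frac12\sum_j\epsilon_jf_j$ with independent uniform signs $\epsilon_j$. At any two points, at most two bumps are nonzero, so $f\in\mathcal F$. A query reveals at most one sign. After $N$ queries, at least $N$ signs remain conditionally independent and uniform, and the conditional variance of $\mu(f)$ is at least $N\delta'^2/4$. Since $r^2=d(48N)^{-2/d}/\beta^2$, we obtain, for every $N$,
$$
R_N(\mu)\ge\frac{c\,N^{-2/d}}{b^2dN}. \tag{14}
$$

This proves (4) for $N>2^d$. Now set
$$
\varepsilon_b=\frac1{2(64\cdot53\,\beta^2)^2}.
$$
If $\varepsilon_bd<n\le d$, then $N^{-2/d}\ge1/4$ and $\kappa(N,d)\ge\varepsilon_bd/\log_2(2/\varepsilon_b)$. So (14) proves (4) in this range as well.

### D.3 Lower bound for small sample sizes

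Keep the normalization of Section D.2 and suppose $n\le\varepsilon_bd$. Put
$$
k=\Big\lceil\frac{52n}{\log_2(2d/n)}\Big\rceil,\qquad\eta^2=\frac1{300N}.
$$
Then $k\le53\,\kappa(N,d)\le53n\le d$. The choice of $\varepsilon_b$ gives $d/(64\beta^2k)\ge(2d/n)^{1/2}$. Since $300^3<2^{25}$ and $N\le2^n$,
$$
\max\Big\{e^{-d/2},\ \Big(\frac{64\beta^2k}d\Big)^k\Big\}\le2^{-26n}\le\Big(\frac\eta{300}\Big)^2. \tag{15}
$$

*The integrand.* Let $G$, $D$ and $Y$ be as in Section B, and let $r_0=\sqrt d/(2\beta)$. Define the cutoffs
$$
\chi(s)=\min\{1,(3-s)_+\},\qquad\psi(x)=\min\{1,(2|x|/r_0-1)_+\}.
$$
With $\hat x=x/|x|$, put
$$
f(x)=\psi(x)\,\chi(D(\hat x))\,\sin\{Y+G(\hat x)\},\qquad f(0)=0 .
$$

Let $\mathcal E$ be the event of Lemma S4. Wherever $\chi(D)>0$, we have $|\nabla_SG|\le3\sqrt{2kd}$. On $\mathcal E$, the product rule along geodesics shows that $\chi(D)\sin(Y+G)$ is $C\sqrt{kd}$-Lipschitz on the sphere. This function is also bounded by one. The cutoff $\psi$ is $2/r_0$-Lipschitz, and the derivative of $x\mapsto\hat x$ has norm at most $2/r_0$ on the support of $\psi$. Hence, on $\mathcal E$, the function $f$ is $\Lambda$-Lipschitz with
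$$
\Lambda=C\beta\sqrt k. \tag{16}
$$

*Its integral.* By (13), $\mu(B(0,r_0))\le2^{-d}$. Thus $m_0:=e^{-1/2}\mu(\psi)$ lies in $[1/2,1]$. We compare $\mu(f)$ with $m_0Y$ in three steps. Let
$$
I_0=\int\psi(x)\sin\{Y+G(\hat x)\}\,d\mu(x).
$$

First, $\chi(D)=1$ when $D\le2$. Jensen's inequality and (6) give $E\{\mu(f)-I_0\}^2\le e^{-d/2}$.

Second, $E(I_0\mid Y)=m_0\sin Y$. For a unit vector $u$, Condition (a) expresses $\langle u,X\rangle$, $X\sim\mu$, as a centered 1-Lipschitz function of a standard Gaussian vector. Facts 2 and 1 therefore give
$$
\begin{aligned}
\operatorname{Var}(I_0\mid Y)&\le\iint\psi(x)\psi(y)\langle\hat x,\hat y\rangle^{2k}\,d\mu(x)\,d\mu(y)\\
&\le\Big(\frac2{r_0}\Big)^{2k}\sup_{|u|=1}\int\langle u,y\rangle^{2k}\,d\mu(y)\le\Big(\frac{64\beta^2k}d\Big)^k .
\end{aligned}
$$

Third, $E(\sin Y-Y)^2\le EY^6/36\le\eta^6\le(\eta/300)^2$.

By (15) and the triangle inequality, $\mu(f)-m_0Y$ has $L^2$ norm at most $\eta/100$. Hence
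$$
P\{|\mu(f)-m_0Y|>\eta/25\}\le1/16. \tag{17}
$$

*The error of an algorithm.* Let $\widehat I$ use at most $N$ values of $f$. We regard it as defined on every sequence of answers, extending it arbitrarily if necessary. The value $f(x)$ is determined by $x$, $Y+G(\hat x)$ and $\nabla_SG(\hat x)$. So $\widehat I$ can be run with the observations of Lemma S5.

Given these observations and the internal randomness, $\widehat I$ is fixed, and $m_0Y$ is Gaussian with variance at least $\eta^2/8$. Its conditional density is thus at most $2/(\eta\sqrt\pi)$, and
$$
P\{|\widehat I-m_0Y|\le2\eta/25\}\le\frac8{25\sqrt\pi}<\frac15. \tag{18}
$$

By Lemma S4, (17) and (18), with probability greater than $1/2$ both $\mathcal E$ and $|\widehat I-\mu(f)|\ge\eta/25$ hold. Therefore
$$
E\big[1_{\mathcal E}\{\widehat I-\mu(f)\}^2\big]\ge\eta^2/1250 .
$$
The integrand is independent of the algorithm's internal randomness and is $\Lambda$-Lipschitz on $\mathcal E$. So every algorithm has worst-case risk at least $\eta^2/1250$ over the $\Lambda$-Lipschitz functions. Rescaling and using (16), we conclude that
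$$
R_N(\mu)\ge\frac{\eta^2}{1250\,\Lambda^2}\ge\frac c{b^2Nk}\ge\frac c{b^2N\kappa(N,d)}.
$$
This completes the proof of (4). The last claim of the theorem follows because $\gamma_d$ satisfies both conditions with $L=b=1$. ∎

## E Proof of Theorem 2

*Lower bound.* Let $n\le j\le d$ be finite, so that $j\ge3$. The map $x\mapsto(x_i/\sqrt{\lambda_i})_{i\le j}$ is $\lambda_j^{-1/2}$-Lipschitz and sends $\mu$ to $\gamma_j$. By (1) and Theorem 1, $R_N(\mu)\ge c\lambda_j/\{N\kappa(N,j)\}$. Take the supremum over $j$.

*Upper bound.* Since $\kappa(N,n)=n$, we have $\lambda_n\le nv$ and $\lambda_1\le n^{a+1}v$. Put
$$
\Gamma=8e^{3a/8},\qquad m=\Big\lfloor\frac n{8\log_2(2\Gamma)}\Big\rfloor,\qquad M=2^m .
$$
Then $(2\Gamma)^m\le2^{n/8}\le N^{1/4}$. If $m=0$, then $n\le C_a$, and independent sampling has variance at most $\lambda_1/N\le C_av/N$. Assume henceforth that $m\ge1$, so that $c_an\le m\le n$.

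Let $h^2=(n/m)^a\lambda_n\le C_anv$ and $\mathcal H=\{i:\lambda_i>h^2\}$. Condition (c) gives $\lambda_i/h^2\le(m/i)^a$ for $i\le m$, so $\mathcal H\subseteq\{1,\ldots,m\}$. Partition the space into cells $Q$ by a grid of side $h$ in the coordinates of $\mathcal H$. By Lemma S3 and $m^m/m!\le e^m$,
$$
\sum_Q\mu(Q)^{1/4}\le\prod_{i=1}^m8(m/i)^{3a/8}\le\Gamma^m. \tag{19}
$$

Each $\mu(\cdot\mid Q)$ is a product measure. By Lemma S2, it satisfies the Lipschitz hypothesis of Lemma 1 with $\sigma_i=2h$ for $i\in\mathcal H$ and $\sigma_i=\sqrt{\lambda_i}\le h$ otherwise. We check (2) for $t=\tau nv$, where $\tau\ge2$ will depend only on $a$.

For every $i$, we have $e^{-t/\sigma_i^2}\le e^{-c_a\tau}$. Suppose that $i>n$ and $\sigma_i^2\ge4t/m$. Then $\lambda_i>v$, so $\kappa(N,i)\ge\lambda_i/v>1$. Consequently,
$$
t/\lambda_i\ge\tau n/\kappa(N,i)=\tau\log_2(2i/n).
$$
The sum in (2) is therefore at most
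$$
ne^{-c_a\tau}+\sum_{i>n}\Big(\frac n{2i}\Big)^\tau\le n\big(e^{-c_a\tau}+2^{-\tau}\big).
$$
Both parts of (2) hold once $\tau$ is large enough in terms of $a$.

In each cell $Q$, generate $\lfloor N\mu(Q)/M\rfloor$ independent nets transported to $\mu(\cdot\mid Q)$. For $f\in\mathcal F$, these nets contribute at most $CNt/m\le C_aNv$ to the variance of $\sum_if(X_i)$. The remaining measure $\rho\le N\mu$ has integer total mass. By (19), this mass is at most
$$
\sum_Q\min\{N\mu(Q),M\}\le N^{1/4}M^{3/4}\Gamma^m\le N^{1/2}.
$$
Draw the missing points independently from the normalization of $\rho$. By the Cauchy–Schwarz inequality and Fact 1, they contribute at most
$$
\int\{f-\mu(f)\}^2d\rho\le N^{1/4}\Big[N\int\{f-\mu(f)\}^4d\mu\Big]^{1/2}\le4N^{3/4}\lambda_1\le4N^{3/4}n^{a+1}v\le C_aNv .
$$
For $d=\infty$, Fact 1 applies by finite-dimensional approximation. A uniform random permutation makes every marginal equal to $\mu$. Hence $V_N(\mu)\le C_av/N$.

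*Power laws.* If $\lambda_i=i^{-a}$, Condition (c) holds, and
$$
n^{-a-1}\le v\le n^{-a-1}\sup_{s\ge1}s^{-a}\log_2(2s)\le C_an^{-a-1}.
$$
If $\lambda_i\asymp i^{-a}$, a bi-Lipschitz diagonal map reduces the problem to this case, by (1). ∎

## F Proof of Theorem 3

Put $\varepsilon=\{2\ln(Nd)/d\}^{1/2}$. We may assume $\varepsilon+2/d<1$, since otherwise there is nothing to prove. The measure $\Delta=\rho\otimes\rho-\rho^{(2)}$ is nonnegative, and both of its marginals equal $N\rho-(N-1)\rho=\rho$.

Let $g(x)=W(x)x$, $I=\int|g|^2d\rho$ and $s=\int|x|\,d\gamma_d$. The variances of the $d$ coordinate estimators sum to
$$
I-\iint\langle g(x),g(y)\rangle\,d\Delta(x,y).
$$
Split the double integral according to whether $\langle x,y\rangle\le\varepsilon|x||y|$. Where this inequality holds, the integral is at most $\varepsilon I$ by the Cauchy–Schwarz inequality. On the complement, use $\Delta\le\rho\otimes\rho$ and $W\,d\rho=d\gamma_d$. The length and direction of a standard Gaussian vector are independent, so Fact 3 bounds this part by $s^2e^{-d\varepsilon^2/2}=s^2/(Nd)$.

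Since $\rho$ has mass $N$ and $\int|g|\,d\rho=s$, we have $I\ge s^2/N$. Fact 1 applied to $|x|$ gives $s^2\ge d-1$. The $d$ variances therefore sum to at least $(d-1)(1-\varepsilon-1/d)/N$, and the largest is at least $(1-\varepsilon-2/d)/N$. ∎
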